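# Finitely Many Wrong Access Decisions: A Shadowing Threshold for Sequential Sensor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a cognitive radio network can run forever and make only finitely many wrong access decisions. We use the Gaussian sensing model of Lee and Ekici with an unlimited supply of sensors, at most $M$ of which report in each slot. The channel state is revealed after each decision. The unknown signal levels are static, independent and $\mathcal N(\mu_0,\sigma_0^2)$ with $\mu_0>0$, and the noise variance is $\sigma^2$. Let $\gamma=\sigma_0^2/4\sigma^2$. Finitely many errors are achievable if and only if $(M-1)\gamma\ge1$. Below this threshold, the least expected number of errors in $T$ slots is $T^{(1-(M-1)\gamma)/(1+\gamma)+o(1)}$, and we determine it up to a factor $1+o(1)$. The exponent, and the threshold for bounded expected loss, are unchanged under rapidly decaying spatial correlation. If sensors report only their local maximum-likelihood decisions, the condition under independent shadowing becomes $M\ge3$ and $\lfloor M/2\rfloor\gamma\ge1$.

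**Index Terms**—Cognitive radio, sensor selection, shadow fading, infinitely many-armed bandits, phase transition

## I. INTRODUCTION

A secondary network that shares a band with a primary user (PU) must decide in every slot whether the band is free. Only a few secondary users (SUs) can sense at a time, and shadowing hides which of them hear the PU well. Lee and Ekici [1] cast this as a bandit problem with $N$ SUs and one report per slot. They obtained regret $O(T^{2/3+\epsilon})$ against the best SU. They also introduced a Gaussian prior for the shadowing, and commented on selecting several SUs, on 0-1 feedback and on correlation.

In a fixed network even the best SU errs at a positive rate, so the number of wrong decisions is linear in $T$. A dense network is different, because shadowing also creates unusually strong SUs, and a controller that keeps searching keeps finding better ones. Searching causes errors too, since an untested SU takes the place of a good one. We therefore ask: *can the total number of wrong decisions be finite, and how many reports per slot does this take?*

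The answer comes from a competition between two Gaussian tails, those of the shadowing and of the noise. After $k$ SUs have been tested, the best ones have error probability about $k^{-\gamma}$. Fusing $M-1$ of them while testing another costs about $k^{-(M-1)\gamma}$ errors, which suggests a threshold at $(M-1)\gamma=1$. Our contributions, for the model of Section II, are as follows.

- **A sharp threshold.** If $(M-1)\gamma\ge1$, one policy has finite expected loss over an infinite horizon. Otherwise every policy makes infinitely many errors almost surely (Theorem 1).
- **The exact loss below the threshold.** We find the optimal loss to first order, including its constant (Theorem 2).
- **Correlated shadowing.** Exponentially decaying correlation between SUs with a minimum spacing changes neither the exponent nor the threshold for bounded expected loss (Theorem 3).
- **The price of 0-1 feedback.** With local maximum-likelihood decisions and independent shadowing, finite loss is possible exactly when $M\ge3$ and $\lfloor M/2\rfloor\gamma\ge1$ (Theorem 4).

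### A. Related Work

1) *Sensor selection*: Selection under shadowing is studied in [2], [3], and the use of fading as a resource goes back to multiuser diversity [4]. The online results of [1], and recent results on budgeted feature acquisition [5], concern a fixed finite set of sensors or features. They bound regret against a benchmark that itself makes linearly many errors. We bound the errors themselves.

2) *Infinitely many arms*: Berry et al. [6] initiated the study of bandits with a reservoir of arms. Bonald and Proutière [7] and Chan and Hu [8] studied first-order optimal policies. These works play one arm per round. If a fraction of order $x^\beta$ of the arms has mean loss below $x$, their regret has order $T^{\beta/(\beta+1)}$, which is never bounded. Our exponent for $M=1$ is this one, with $\beta=1/\gamma$. We borrow the idea of a reservation level, in particular from [8], and the monotone stopping argument from [9]. To our knowledge, the results for $M\ge2$ are new.

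3) *Additional observations*: Exploring one arm while exploiting another is the idea of decoupled bandits [10]. Bhaskara et al. [11] obtain constant regret with a few probes per round. There the comparator is a single arm from a finite set, whereas our comparator makes no errors.

Section II gives the model. Section III treats soft reports, and Section IV treats correlation and 0-1 feedback. Section V evaluates the formulas, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Network model

The SUs are indexed by $i=1,2,\dots$. The channel states $H_t$ are i.i.d., with $\mathbb P(H_t=1)=\theta\in(0,1)$, where $1$ means busy. In slot $t$ the controller selects a set $S_t$ of at most $M$ SUs and receives

$$y_i^t=\mu_iH_t+n_i^t,\qquad i\in S_t, \tag{1}$$

where the $n_i^t$ are i.i.d. $\mathcal N(0,\sigma^2)$. It declares $A_t\in\{0,1\}$ and then learns $H_t$.

The means $\mu_i\sim\mathcal N(\mu_0,\sigma_0^2)$, with $\mu_0,\sigma_0>0$, are drawn once. They are independent except in Section IV-A. The controller knows $\theta,\sigma,\mu_0,\sigma_0$, but not the $\mu_i$. We rescale so that $\sigma=1$ and $\gamma=\sigma_0^2/4$, and we call $|\mu_i|$ the *strength* of SU $i$.

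### B. Loss and objective

The loss of a policy is $L_T=\sum_{t\le T}\mathbb P(A_t\ne H_t)$, averaged over the prior. Let $L_T^*$ be its infimum over all policies, which may be randomized and may know $T$. A genie that knows $\mu$ can make its loss arbitrarily small, so $L_T$ is also the Bayesian regret. We write

$$\alpha=\frac{1-(M-1)\gamma}{1+\gamma}.$$

### C. Preliminaries

As $x\to\infty$,

$$G(x):=\mathbb P(|\mu_i|>x)\sim\mathbb P(\mu_i>x)\sim\frac{\sigma_0}{x\sqrt{2\pi}}e^{-(x-\mu_0)^2/2\sigma_0^2}.$$

It follows that

$$G(x+h/x)/G(x)\to e^{-h/\sigma_0^2}\quad\text{locally uniformly in }h, \tag{2}$$

$$e^{-rx^2/8}/G(x)=O\big(xe^{-\mu_0x/\sigma_0^2}\big)\quad\text{whenever } r\gamma\ge1. \tag{3}$$

A function $f$ is regularly varying at $0$ with index $\rho$ if $f(\lambda u)/f(u)\to\lambda^\rho$ as $u\downarrow0$, for each $\lambda>0$. By (2), the function $\psi(u)=\exp(-G^{-1}(u)^2/8)$ has index $\gamma$. We write $\bar f(u)=u^{-1}\int_0^uf$.

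We use three standard results.

- **(K1)** [12, Sec. 1.5] Let $f\geq0$ be locally bounded on $(0,1]$ and have index $\rho$. If $\rho>-1$, then $\bar f(u)\sim f(u)/(1+\rho)$. If $\rho<-1$, then $\int_u^1f\sim uf(u)/(-1-\rho)$.
- **(K2)** [12, Sec. 1.7] Let $q\in(0,1/2]$ have a distribution function $F$ of index $\rho>0$. Then $P_n=\mathbb E(1-q)^n\sim\Gamma(1+\rho)F(1/n)$ and $P_n-P_{n+1}\sim\rho P_n/n$.
- **(L)** [13] If $E_t\in\mathcal F_{t+1}$ for a filtration $(\mathcal F_t)$, then almost surely $E_t$ occurs infinitely often if and only if $\sum_t\mathbb P(E_t\mid\mathcal F_t)=\infty$.

The letters $c,C$ denote positive constants that may change from line to line.

## III. SEQUENTIAL SENSOR SELECTION WITH SOFT REPORTS

### A. Error probability of one slot

Call an SU *fresh* if it has not yet been selected in a busy slot. Its reading has density $f_0=\mathcal N(0,1)$ in an idle slot and $f_1=\mathcal N(\mu_0,1+\sigma_0^2)$ in a busy slot. Put

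$$B=\int\sqrt{f_0f_1}\in(0,1),\qquad a=\log\frac{1-\theta}{\theta},\qquad c_\theta=\sqrt{8\theta(1-\theta)/\pi}.$$

Consider a slot with $j$ fresh SUs, and with other SUs whose readings $y$ have a known busy-state mean vector $w$. Let $D=\|w\|$. The optimal test declares busy when

$$\Lambda:=w\cdot y-\frac{D^2}2+\sum_{i\text{ fresh}}\log\frac{f_1}{f_0}(y_i)>a. \tag{4}$$

Let $e_j(D)$ be its error probability. This is positive, continuous and nonincreasing in $D$.

*Lemma 1 (One slot):*

(a) As $D\to\infty$, $e_j(D)\sim c_\theta B^jD^{-1}e^{-D^2/8}$.

(b) Suppose the means of the SUs with $w_i\neq0$ are actually independent $\mathcal N(w_i,v_i)$, and let $\delta=\sum_iw_i^2v_i$. Then test (4) errs with probability at most $e^{\delta/8}\min\{1,c_\theta B^j/D\}e^{-D^2/8}$.

*Proof:* Let $\mathbb P_0,\mathbb P_1$ be the idle and busy laws when $w$ is exact. Put $\beta=\mathbb E_0e^{\Lambda/2}=B^je^{-D^2/8}$ and $d\tilde{\mathbb P}=\beta^{-1}e^{\Lambda/2}d\mathbb P_0$.

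Under $\tilde{\mathbb P}$, $\Lambda$ is a $\mathcal N(0,D^2)$ variable plus an independent variable whose law does not depend on $D$. Hence $D$ times the density of $\Lambda$ is at most $1/\sqrt{2\pi}$, and converges pointwise to this value. Moreover,

$$\mathbb P_0(\Lambda>a)=\beta\,\tilde{\mathbb E}[e^{-\Lambda/2};\Lambda>a],\qquad \mathbb P_1(\Lambda\le b)=\beta\,\tilde{\mathbb E}[e^{\Lambda/2};\Lambda\le b].$$

Dominated convergence with $b=a$ gives (a).

With $m=\min\{1,2/(D\sqrt{2\pi})\}$, these two probabilities are at most $\beta me^{-a/2}$ and $\beta me^{b/2}$. In (b), the idle law is unchanged, and in a busy slot $\Lambda$ gains an independent term $\zeta\sim\mathcal N(0,\delta)$. Take $b=a-\zeta$ and use $\mathbb Ee^{-\zeta/2}=e^{\delta/8}$. The error probability is then at most $2\sqrt{\theta(1-\theta)}\,\beta me^{\delta/8}$, which proves (b). ■

The next identity will serve both the upper and the lower bound.

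*Lemma 2 (Cost of a search):* Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$, and let $U_{1:k}\le\dots\le U_{k:k}$ be the first $k$ of them in order. Let $\tau$ be the first $k\geq M$ with $U_{M:k}\le p$. For bounded measurable $f,h\ge0$ and $p\in[0,1)$,

$$\mathbb E\sum_{M\le k<\tau}h(U_{M:k})\prod_{i<M}f(U_{i:k})=M\int_p^1h(u)\bar f(u)^{M-1}\frac{du}{u^2}.$$

If $p>0$, then also $\mathbb E\prod_{i\le M}f(U_{i:\tau})=\bar f(p)^M$.

*Proof:* Given $U_{M:k}=u$, the $M-1$ smaller points are distributed as an ordered uniform sample from $(0,u)$. The density of $U_{M:k}$ is $M\binom kMu^{M-1}(1-u)^{k-M}$, and its sum over $k\ge M$ is $Mu^{-2}$. Since $k<\tau$ means $U_{M:k}>p$, the first identity follows. For the second, the first $M$ points that fall below $p$ are i.i.d. uniform on $(0,p)$. ■

### B. SCOUT Algorithm

The algorithm spends one of its $M$ selections on auditing new SUs. It has two parameters, $K\ge1$ and $x\in(0,\infty]$.

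> **Algorithm 1: SCOUT$(K,x)$**
>
> 1. Audit SUs $1,2,\dots$ in turn. Select the current SU, called the *scout*, until a busy slot occurs. Let $Y$ be its reading in that slot.
> 2. If $Y\le K$, give it the score $W=0$. Otherwise keep it for $\lceil Y^4\rceil$ more busy slots, and compute the posterior mean $\hat\mu$ and variance $v$ of its signal level. Set $W=\hat\mu$ if $0\le\hat\mu\le2Y$, and $W=0$ otherwise.
> 3. Meanwhile, also select the $M-1$ audited SUs with the highest scores, or all of them if there are fewer. Decide by (4) with their scores as weights. Include the scout in (4) while it is fresh, and ignore it afterwards.
> 4. As soon as $M$ scores exceed $x$, stop auditing. From then on, use these $M$ SUs in (4).

The audits are i.i.d. On average, Step 1 takes $1/\theta$ slots and Step 2 takes $\kappa/\theta$ slots, where

$$\kappa=\mathbb E[\lceil Y^4\rceil;\,Y>K]\to0\quad\text{as }K\to\infty.$$

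Only audit readings are used for learning. Given these readings and the past channel states, the SUs with positive scores have independent means $\mathcal N(W_i,v_i)$, so Lemma 1(b) applies. When $W>0$ we have $v\le Y^{-4}$ and $Y\geq\max\{1,W/2\}$. Therefore

$$W^2v\le\min\{4,16/W^2\}. \tag{5}$$

*Lemma 3 (Audits preserve the tail):* For fixed $K$, $\mathbb P(W>s)\sim G(s)$ as $s\to\infty$.

*Proof:* By (2), the event $s+s^{-3/2}<\mu\le s+1$ has probability asymptotic to $G(s)$. Uniformly over such $\mu$, we have $Y\ge2s/3$ with probability tending to one. The audit then takes at least $(2s/3)^4$ further samples, so $\hat\mu-\mu=O_{\mathbb P}(s^{-2})$. Thus $W=\hat\mu>s$ with probability tending to one.

Conversely, $W>s$ implies $v\le16/s^4$. Hence $\mathbb P(\mu>s-s^{-3/2}\mid W>s)\to1$. Since $\mathbb P(\mu>s-s^{-3/2})\sim G(s)$, the reverse bound follows. ■

We represent the scores as $W_i=\omega(U_i)$, where $\omega$ is their nonincreasing quantile function, and put $\psi_W=e^{-\omega^2/8}$. Lemma 3 and (2) give $\omega(u)=G^{-1}(u)+o(1/G^{-1}(u))$. Consequently $\psi_W(u)\sim\psi(u)$ as $u\downarrow0$.

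### C. Loss analysis of SCOUT Algorithm

We first bound the errors made while auditing, for $M\ge2$. Define

$$h(u)=\exp\Big(M\min\Big\{\frac12,\frac{2}{\omega(u)^2}\Big\}\Big)\min\Big\{\frac1B,\frac{c_\theta}{\sqrt{M-1}\,\omega(u)}\Big\}.$$

This function is bounded, and $h(u)\sim c_\theta/(\sqrt{M-1}\,G^{-1}(u))$ as $u\downarrow0$.

During audit $k+1$, with $k\ge M$, all $M-1$ retained scores are at least $\omega(U_{M:k})$. By Lemma 1(b) and (5), the conditional error probability of a slot is at most

$$B^jh(U_{M:k})\prod_{i<M}\psi_W(U_{i:k}),$$

where $j=1$ in Step 1 and $j=0$ in Step 2. Audit $k+1$ is independent of the earlier audits. By Lemma 2, the expected number of errors during all audits is at most

$$\frac{M(1+\kappa)}{\theta}+\frac{M(B+\kappa)}{\theta}\int_{p'}^1h(u)\bar\psi_W(u)^{M-1}\frac{du}{u^2},\qquad p'=\mathbb P(W>x). \tag{6}$$

For lower bounds we use a genie that discloses $\mu_i$ at the end of the first busy slot in which SU $i$ is selected. Idle readings do not depend on $\mu_i$. We may therefore assign the disclosed values, in order, from an i.i.d. list $\xi_1,\xi_2,\dots$ drawn from the prior.

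Let $\ell_t$ be the error probability of slot $t$, given the past, the disclosed values and $S_t$. If $S_t$ contains $j$ fresh SUs, and the other means in $S_t$ have norm $D$, then $\ell_t\ge e_j(D)$.

*Theorem 1 (Threshold for finitely many errors):* Assume independent shadowing and soft reports. If $(M-1)\gamma\ge1$, then SCOUT$(1,\infty)$ satisfies $\sum_{t=1}^\infty\mathbb P(A_t\ne H_t)<\infty$. If $(M-1)\gamma<1$, then every policy makes infinitely many errors almost surely.

*Proof:* Let $(M-1)\gamma\ge1$. We have $\bar\psi_W\le\psi_W\le C\psi$. By (3), $\psi(u)^{M-1}/u=O(e^{-c\sqrt{\log(1/u)}})$. Hence (6) is finite with $p'=0$.

Now let $(M-1)\gamma<1$. By (L), it suffices to show that $\sum_t\ell_t=\infty$ almost surely. If only finitely many means are ever disclosed, then $\ell_t$ is bounded away from zero.

Otherwise, consider the $k$-th busy slot that contains a fresh SU. At most $Mk$ means were disclosed before it. Fix $\epsilon>0$. By the Borel–Cantelli lemma, for all large $k$ these have strength at most $\sigma_0\sqrt{2(1+\epsilon)\log k}$. At most $M-1$ of them are selected in this slot, so Lemma 1(a) gives

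$$\ell_t\ge k^{-(M-1)\gamma(1+\epsilon)-o(1)}.$$

For small $\epsilon$ this is not summable. ■

Below the threshold, the search should eventually stop. Let $x_T$ be a solution of

$$\frac{e_1(\sqrt{M-1}\,x)}{\theta}=\frac{\gamma}{1+\gamma}\,G(x)\,T\,e_0(\sqrt M\,x). \tag{7}$$

This equation balances the cost of one more audit against its benefit. By Lemma 1(a), it expresses $T$ as a continuous function of $x$ of the form $\exp\{(1+1/\gamma)x^2/8+O(x)\}$. So a solution exists for large $T$, and

$$\frac{x_T^2}{8}\sim\frac{\gamma}{1+\gamma}\log T. \tag{8}$$

*Theorem 2 (Optimal loss below the threshold):* Assume independent shadowing, soft reports and $(M-1)\gamma<1$. As $T\to\infty$,

$$L_T^*\sim\frac{T\,e_0(\sqrt M\,x_T)}{(1+\gamma)^{M-1}\,\big(1-(M-1)\gamma\big)}=T^{\alpha+o(1)}.$$

For each $\epsilon>0$ there is a $K$ for which SCOUT$(K,x_T)$ has loss at most $(1+\epsilon+o(1))L_T^*$.

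*Proof:* Write $x=x_T$, $p=G(x)$ and $d_j=e_j(\sqrt{M-j}\,x)$. Put

$$V_1=(1+\gamma)^{-M},\qquad V_2=\frac{M\gamma}{(1+\gamma)^M\big(1-(M-1)\gamma\big)}.$$

The claim is that $L_T^*\sim(V_1+V_2)Td_0$. The exponent then follows from (8).

**Upper bound.** Fix $K$. By Lemma 3, $p'\sim p$, so (K1) gives $\bar\psi_W(p')\sim e^{-x^2/8}/(1+\gamma)$.

After auditing stops, Lemma 1(b) and (5) bound the error probability of each slot by

$$e^{2M/x^2}\frac{c_\theta}{\sqrt M\,x}\prod_{i\le M}\psi_W(U_{i:\tau}).$$

By Lemma 2, these slots contribute at most $(1+o(1))V_1Td_0$.

For $M\ge2$, the integrand in (6) has index $(M-1)\gamma-2<-1$. By (K1) and Lemma 1(a), the bound (6) is asymptotic to

$$\Big(1+\frac\kappa B\Big)\frac{Md_1}{\theta p\,(1+\gamma)^{M-1}\big(1-(M-1)\gamma\big)}=\Big(1+\frac\kappa B\Big)V_2Td_0,$$

where the equality is (7).

For $M=1$, there are $1/p'$ audits on average, and each costs at most $(e_1(0)+\kappa)/\theta$ errors. This gives the same bound with $e_1(0)$ in place of $B$. In both cases, $\kappa\to0$ as $K\to\infty$.

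**Reduction of an arbitrary policy to a stopping problem.** Fix $Z>1$. For a strength $r$, define

$$z(r)=\begin{cases}\min\{Z,\,e^{-(r^2-x^2)/8}\},& r\le x+1,\\ 0,& r>x+1.\end{cases}$$

Let $z_1(k)\le\dots\le z_M(k)$ be the $M$ smallest among $z(|\xi_1|),\dots,z(|\xi_k|)$ and $M$ extra copies of $Z$. Put $\Pi_m(k)=\prod_{i\le m}z_i(k)$, with $\Pi_0=1$. These products are nonincreasing in $k$.

Suppose $k$ means were disclosed before slot $t$, and $S_t$ contains $j$ fresh SUs. We claim that, uniformly as $T\to\infty$,

$$\ell_t\ge(1-o(1))\,d_j\Pi_{M-j}(k). \tag{9}$$

This is immediate if $j=M$ or if the product vanishes. Otherwise, the numbers $r_i=(x^2-8\log z_i(k))^{1/2}$ lie in $[x-1,x+1]$ for large $T$, and $r_i$ is at least the $i$-th largest disclosed strength. The non-fresh means in $S_t$ therefore have norm at most

$$\tilde D=\big((M-j)x^2-8\log\Pi_{M-j}(k)\big)^{1/2}\sim\sqrt{M-j}\,x.$$

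Lemma 1(a), applied to $e_j(\tilde D)$, gives (9).

Next, $d_{j+1}/d_j\to\infty$ and $\Pi_{m+1}\le Z\Pi_m$. So (9) implies, for every $j$,

$$\ell_t\ge(1-o(1))\big[d_0\Pi_M(k)+j\,d_1\Pi_{M-1}(k)\big]. \tag{10}$$

The slot discloses $j$ new means if it is busy, which happens with conditional probability $\theta$. Let $\nu\le MT$ be the total number of means disclosed. Summing (10) and using the monotonicity of the products, we get

$$L_T\ge(1-o(1))\,\mathbb E\Big[Td_0\Pi_M(\nu)+\frac{d_1}{\theta}\sum_{k<\nu}\Pi_{M-1}(k)\Big]. \tag{11}$$

Let $\mathcal H_k$ be generated by $\xi_1,\dots,\xi_k$ together with all channel states, noises and randomization. Whether a $(k+1)$-th mean is ever disclosed is determined by $\mathcal H_k$. Thus $\nu$ is a stopping time for $(\mathcal H_k)$.

**Solution of the stopping problem.** Put $f_Z(u)=z(G^{-1}(u))$ and $g(s)=\mathbb E(s-z(|\xi_1|))^+$. Since $\psi$ has index $\gamma$ and $G(x+1)=o(p)$, we have $f_Z(pv)\to\min\{Z,v^\gamma\}$ for each $v>0$. Hence

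$$g(1)=p\int_0^1\big(1-f_Z(pv)\big)dv\sim\frac{\gamma p}{1+\gamma}.$$

By (7), inequality (11) becomes $L_T\ge(1-o(1))Td_0J(\nu)$, where

$$J(\nu)=\mathbb E\Big[\Pi_M(\nu)+g(1)\sum_{k<\nu}\Pi_{M-1}(k)\Big].$$

A new value can only displace $z_M(k)$, so

$$\mathbb E[\Pi_M(k)-\Pi_M(k+1)\mid\mathcal H_k]=\Pi_{M-1}(k)\,g(z_M(k)).$$

For every integrable stopping time $\nu$, it follows that

$$J(\nu)=Z^M+\mathbb E\sum_{k<\nu}\Pi_{M-1}(k)\big[g(1)-g(z_M(k))\big].$$

Let $\tau$ be the first $k$ with $z_M(k)\le1$. This is the first time that $M$ disclosed strengths are at least $x$, so $\mathbb E\tau=M/p<\infty$. The summands above are nonpositive before $\tau$ and nonnegative from $\tau$ on. Therefore, by Lemma 2,

$$J(\nu)\ge J(\tau)\ge\bar f_Z(p)^M+g(1)M\int_p^1\bar f_Z(u)^{M-1}\frac{du}{u^2}.$$

Substitute $u=pv$ and apply Fatou's lemma. The limit inferior of the right side is at least

$$V_1+\frac{M\gamma}{1+\gamma}\int_1^\infty\Big(\frac1v\int_0^v\min\{Z,s^\gamma\}\,ds\Big)^{M-1}\frac{dv}{v^2}.$$

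As $Z\to\infty$, this increases to $V_1+V_2$. All the estimates are uniform over policies, so the proof is complete. ■

*Remark 1 (Finite networks):* Suppose that $(M-1)\gamma\ge1$ and there are only $N$ SUs. Audit all of them, and then keep the best $M$. The audits cost at most (6) with $p'=0$. Each later slot has error probability at most $e^{M/2}\mathbb E\psi_W(U_{M:N})^M\le N^{-M\gamma+o(1)}$. Hence

$$L_T\le C+TN^{-M\gamma+o(1)},$$

where $C$ is independent of $N$ and $T$, and $o(1)\to0$ as $N\to\infty$. The cost of searching thus does not grow with the network, and $N=T^{1/(M\gamma)+\epsilon}$ SUs suffice for bounded loss.

## IV. CORRELATED SHADOWING AND 0-1 FEEDBACK

### A. Correlated shadowing

Correlation might allow the controller to climb towards peaks of the shadowing field, or to find several strong SUs at once. We show that under rapid decay this gains at most a factor $T^{o(1)}$.

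Let the $\mu_i$ be jointly Gaussian, with common mean $\mu_0>0$, common variance $\sigma_0^2$ and known correlations $\rho_{ij}$. Assume that

$$b(\eta):=\sup_i\#\{j:|\rho_{ij}|>\eta\}\ \text{ is finite for all }\eta>0,\qquad b(\eta)=\eta^{-o(1)}\ \text{ as }\eta\downarrow0. \tag{12}$$

In Gudmundson's model [14], correlation decays exponentially with distance. For SUs in the plane with a positive minimum spacing, it gives $b(\eta)=O(\log^2(1/\eta))$, so (12) holds.

*Theorem 3 (Correlated shadowing):* Assume (12) and soft reports. If $(M-1)\gamma\ge1$, then $\sup_TL_T^*<\infty$. Otherwise $L_T^*=T^{\alpha+o(1)}$.

*Proof:* **Upper bound.** SCOUT uses at most $T$ SUs in $T$ slots. By (12), for any $\eta>0$ we can choose $T$ SUs whose pairwise correlations are at most $\eta$ in absolute value. As $\eta\downarrow0$, their joint law converges in total variation to the independent one. So $L_T^*$ is at most the loss of SCOUT under independence, and Theorems 1 and 2 apply.

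**Posterior of a distant SU.** For the lower bound, fix any policy. Say that SU $j$ is *touched* in slot $t$ if $t$ is the first slot in which $|\rho_{ij}|>1/T$ for some $i\in S_t$. Every SU is touched no later than its first use.

Let $\mathbf y$ list the busy readings before slot $t$, of which there are at most $MT$. Let $\Sigma$ be the prior covariance matrix of their means, with repetitions, and let $\mathbf k$ list the covariances of those means with $\mu_j$. Given the past and $S_t$, the variable $\mu_j$ is Gaussian, with variance at most $\sigma_0^2$ and mean

$$\mu_0+\mathbf k^\top(\Sigma+I)^{-1}(\mathbf y-\mu_0\mathbf 1).$$

Put $Q_t=(\mathbf y-\mu_0\mathbf 1)^\top(\Sigma+I)^{-1}(\mathbf y-\mu_0\mathbf 1)$. By the Cholesky factorization, $Q_t$ is the sum of the squared standardized one-step prediction errors. Each of these errors is conditionally standard normal, even under adaptive selection. Thus $Q_t$ is nondecreasing and $\mathbb EQ_T\le MT$. The event $\mathcal E=\{Q_T\le8MT\}$ therefore has probability at least $7/8$.

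If $j$ is touched in slot $t$, then $\|\mathbf k\|\le\sigma_0^2\sqrt{M/T}$. Also $\|(\Sigma+I)^{-1}(\mathbf y-\mu_0\mathbf 1)\|^2\le Q_t$. So when $Q_t\le8MT$, the conditional mean of $\mu_j$ has absolute value at most $C_0=\mu_0+3M\sigma_0^2$.

**Counting strong SUs.** Let $n=\lceil T^{1/(1+\gamma)}\rceil$. Let $t^*$ be the first slot by which $n$ distinct SUs have been used, with $t^*=T$ if this never happens. At most $(n+M)b(1/T)=nT^{o(1)}$ SUs are touched by slot $t^*$.

Let $N(r)$ count the touched SUs of strength above $C_0+r$. Conditioning on each SU at the slot in which it is touched gives

$$\mathbb E[N(r);\mathcal E]\le nT^{o(1)}\cdot2e^{-r^2/2\sigma_0^2}.$$

Fix $\epsilon>0$, and take $r_1=\sigma_0\sqrt{2(1+\epsilon)\log n}$ and $r_2=\sigma_0\sqrt{2\epsilon\log n}$. By Markov's inequality, for large $T$ we have $N(r_1)=0$ and $N(r_2)\le n/2$ with probability at least $1/2$.

Even a controller that knows $\mu$ has $L_T\ge\mathbb E\sum_te_0(\|\mu_{S_t}\|)$. On the event just described, there are two cases.

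- Fewer than $n$ SUs are ever used. Then all of them have strength at most $C_0+r_1$, and the sum is at least $Tn^{-M\gamma(1+\epsilon)-o(1)}$.
- At least $n$ SUs are used. Then at least $n/2M$ slots up to $t^*$ contain an SU of strength at most $C_0+r_2$. The sum is at least $n^{1-(M-1)\gamma(1+\epsilon)-\gamma\epsilon-o(1)}$.

Both bounds are $T^{\alpha-O(\epsilon)-o(1)}$. Letting $\epsilon\downarrow0$ completes the proof. ■

### B. 0-1 feedback

We return to independent shadowing. As in Remark 3 of [1], each selected SU now reports only a genie-aided local decision. We take this to be the maximum-likelihood decision, whose threshold is $\mu_i/2$.

Given $\mu$, the report of SU $i$ is wrong with probability $q_i=\Phi(-|\mu_i|/2)$, where $\Phi$ is the standard normal distribution function. This happens independently of $H_t$ and of all other reports. The controller does not know the $q_i$.

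*Theorem 4 (Threshold for 0-1 feedback):* Assume independent shadowing and the reports above. If $M\ge3$ and $\lfloor M/2\rfloor\gamma\ge1$, some policy has finite expected loss over an infinite horizon. In every other case, every policy makes infinitely many errors almost surely.

*Proof:* Put $r=\lfloor M/2\rfloor$. The distribution function $F$ of $q_i$ satisfies $F(\Phi(-x/2))=G(x)$. By (2), it has index $1/\gamma$.

Let $P_n=\mathbb E(1-q_i)^n$. By (K2), $P_n=n^{-1/\gamma+o(1)}$. Also by (K2), after $n$ correct reports out of $n$ the posterior mean of $q_i$ is

$$\bar q_n=\frac{P_n-P_{n+1}}{P_n}\sim\frac1{\gamma n}. \tag{13}$$

Apply (3) at the point $x$ where $\Phi(-x/2)=1/n$, noting that $1/n\le e^{-x^2/8}$. When $r\gamma\ge1$, this gives

$$n^{-r}/P_n=O\big(e^{-c\sqrt{\log n}}\big), \tag{14}$$

which is summable over $n=1,2,4,\dots$.

**Achievability.** Work in stages $n=1,2,4,\dots$. In stage $n$, use one selection to test new SUs in turn. A test ends at the first wrong report, or with a *pass* after $n$ correct reports. The stage ends when $M-1$ SUs have passed, and these are retained throughout the next stage.

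By Wald's identity, stage $n$ has on average $(M-1)/P_n$ tests and $(M-1)s_n$ slots, where $s_n=\sum_{k<n}P_k/P_n$. If $\gamma<1$, then $s_n=O(1/P_n)$. If $\gamma\ge1$, then $s_n=n^{1+o(1)}$.

The first stage has finite expected length, so its decisions can be arbitrary. In any given slot of a later stage, each retained SU is wrong with probability $\bar q_{n/2}\le C/n$. These events are independent of each other and of the tests in that stage.

For $M\ge4$, follow the majority of $2r-1$ retained SUs. Stage $n$ costs $O(n^{-r}s_n)$ errors. This is summable over the stages, by (14) if $\gamma<1$, and because $r\ge2$ if $\gamma\ge1$.

For $M=3$ we have $\gamma\ge1$. Follow the majority of the two retained SUs and the SU under test. Slots in which both retained SUs are wrong contribute $O(n^{-2}s_n)$. Every other error needs a wrong report from the SU under test together with a wrong retained report. The former occurs at most once per test, so these errors contribute $O(n^{-1}/P_n)$. Both terms are summable.

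**Converse when $r\gamma<1$.** The conditional error probability of a slot is at least $\min\{\theta,1-\theta\}$ times the smaller of the idle and busy probabilities of any one report pattern.

Let a genie disclose $q_i$ after the first use of SU $i$. If only finitely many SUs are used, the conditional error probability stays bounded away from zero. Otherwise, consider the $k$-th slot that contains a previously unused SU. By the Borel–Cantelli lemma, for large $k$ all disclosed values are at least $k^{-\gamma(1+\epsilon)}$.

The slot contains at most $M-1$ previously used SUs. Split them into two groups of size at most $r$. Consider the pattern in which one group reports busy and all other selected SUs report idle. Under either channel state, at most $r$ previously used SUs are wrong in this pattern. Each new SU gives either report with probability at least $\mathbb Eq_i>0$. So the pattern has probability at least $ck^{-r\gamma(1+\epsilon)}$ under both states. For small $\epsilon$ this is not summable, and (L) applies.

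**Converse when $M\le2$.** Here we use no genie. Given the past, the $q_i$ are independent. After $n<t$ uses with $m$ wrong reports, the posterior of $q_i$ is proportional to $(q/(1-q))^m(1-q)^n\,dF(q)$. Since $q/(1-q)$ is increasing, the posterior mean is at least $\bar q_n$, which is at least $c/t$ by (13).

Under either channel state, a given pattern in which two SUs disagree thus has probability at least $c/2t$. The same holds for any pattern with fewer than two reports. The conditional error probability of slot $t$ is therefore at least a constant times $1/t$, and (L) applies. ■

*Remark 2 (Scope of the comparison):* Theorem 4 concerns fixed local decisions. It does not cover SUs that encode their past readings into the reported bits, as in [15].

## V. PERFORMANCE EVALUATION

Let $m=\lceil4\sigma^2/\sigma_0^2\rceil$. Under independent shadowing, the fewest reports per slot that allow finite loss is $m+1$ with soft reports, and $\max\{3,2m\}$ with 0-1 feedback. Table I is computed from the theorems, without simulation. Its middle row uses the two variances from the experiments of [1].

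| $\sigma_0^2/\sigma^2$ | $M=1$ | $M=2$ | $M=3$ | $M=4$ | $M=5$ | Least $M$ for finite loss, 0-1 feedback |
|---|---|---|---|---|---|---|
| 1 | $T^{4/5}$ | $T^{3/5}$ | $T^{2/5}$ | $T^{1/5}$ | bounded | 8 |
| 2 | $T^{2/3}$ | $T^{1/3}$ | bounded | bounded | bounded | 4 |
| 4 | $T^{1/2}$ | bounded | bounded | bounded | bounded | 3 |

TABLE I: Optimal loss with soft reports, with powers of $T$ given up to factors $T^{o(1)}$, and the requirement under 0-1 feedback.

Stronger shadowing lowers both the exponent and the number of reports needed. These conclusions are asymptotic, and they take the Gaussian prior literally far into its upper tail. If strengths are bounded, the error rate has a positive floor.

## VI. CONCLUSION

With unlimited SUs, independent static Gaussian shadowing of positive mean, and soft reports, a controller can make finitely many wrong decisions exactly when $(M-1)\sigma_0^2\ge4\sigma^2$. Below this threshold, retaining $M-1$ SUs while auditing another, up to a reservation level, comes arbitrarily close to the optimal loss to first order. Rapidly decaying correlation leaves the exponent unchanged. Local hard decisions roughly double the required number of reports when that number is large.

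The leading constant under correlation remains open, as does the optimal error rate when the shadowing changes over time.
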